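# A Short Proof of the $\sqrt K$ Signal-to-Noise Ratio of the Score Function Estimator for Importance Weighted Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Liévin, Dittadi, Christensen and Winther found that, with a suitable control variate, the score function gradient estimator of the importance weighted bound has a Signal-to-Noise ratio (SNR) that grows as $\sqrt K$ with the number of samples $K$. We give a short, self-contained proof. We assume that the weight $w$, the score $\mathbf h$ and the product $w^2\mathbf h$ have finite second moments, and that the Monte Carlo estimate of the bound has finite variance for some sample size. Expanding the logarithm about the sample mean of the weights shows that the estimator is an average of independent terms, up to an error that is negligible in mean square. Its expectation and covariance follow at once, and the SNR grows at least as $\sqrt K$ in every component where $\mathbb E[w^2\mathbf h]$ is nonzero. The argument also corrects the covariance constant of the original analysis.

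## 1 Introduction

Latent variable models are commonly trained by stochastic gradient ascent on a lower bound of the log likelihood. The importance weighted bound (IWAE) [1] tightens as the number of samples $K$ grows, but its gradient with respect to the inference network becomes harder to estimate. For the standard pathwise estimator, the SNR decays as $K^{-1/2}$ [2]. A second reparameterization repairs this [3], but it is unavailable for discrete latent variables.

Liévin et al. [4] discovered that a control variate suffices. Their main result is that the score function estimator can have expectation of order $K^{-1}$ and covariance of order $K^{-3}$, and hence an SNR of order $K^{1/2}$. They replace the logarithm by its Taylor polynomial about the marginal likelihood and do not estimate the remainder. Daudel, Tran and Zhang [5] later established the rate rigorously, analyzing the expectation and the variance separately.

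We expand the logarithm about the *sample mean* of the weights instead. The constant and linear terms of that expansion are exactly the coefficient of the score. With the leave-one-out control variate of [4], only the Lagrange remainder is left. The proof then needs no covariances between different samples, no higher moments of sums, and no negative moments.

This paper contains: 1) A one-page proof of the three rates, with exact constants, under the second moment assumptions of Section 2. The whole proof is in Section 3. 2) As a by-product, under the same assumptions, the smallest asymptotic total variance attainable with square-integrable scalar control variates. 3) An example showing that two details of [4] must be amended: the covariance constant lacks a term, and the control variate cannot be truncated to its Taylor polynomial.

## 2 Estimating the Gradient of the Importance Weighted Bound

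**Importance weighted bound.** Fix a data point $\mathbf x$ and draw $\mathbf z_1,\mathbf z_2,\dots$ independently from $q_\phi(\mathbf z|\mathbf x)$. Put

$$\mathcal L_K:=\mathbb E[\log\hat Z],\qquad \hat Z:=\frac1K\sum_{k=1}^K w_k,\qquad w_k:=\frac{p_\theta(\mathbf x,\mathbf z_k)}{q_\phi(\mathbf z_k|\mathbf x)} .$$

The weights have mean $Z:=p_\theta(\mathbf x)\in(0,\infty)$. We take them to be almost surely positive, since otherwise $\mathcal L_K=-\infty$.

**Score function estimator.** Let $\mathbf h_k:=\nabla_\phi\log q_\phi(\mathbf z_k|\mathbf x)$. As in [4], we work in the usual setting where differentiation under the integral sign is allowed. Then $\mathbb E[\mathbf h_k]=0$, and since $\nabla_\phi w_k=-w_k\mathbf h_k$,

$$\nabla_\phi\mathcal L_K=\mathbb E\Big[\sum_k d_k\mathbf h_k\Big],\qquad d_k:=\log\hat Z-\frac{w_k}{K\hat Z}.$$

**Control variates.** Subtracting from $d_k$ an integrable function of the other samples $\mathbf z_{-k}$ leaves this expectation unchanged. We study

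$$\mathbf g:=\sum_k(d_k-c_k)\mathbf h_k,\qquad c_k:=\log\widetilde Z_{[-k]},\qquad \widetilde Z_{[-k]}:=\frac1K\sum_{l\ne k}w_l=\hat Z-\frac{w_k}{K}. \tag{1}$$

This is the choice $c_k=f_{-k}$ of [4], with $f_{-k}$ in the exact form of their Appendix D.1. It is also their estimator $\mathrm{OVIS}_\sim(\gamma=0)$. The SNR of component $i$ is $\mathrm{SNR}_i:=|\mathbb E[g_i]|/\sqrt{\operatorname{Var}[g_i]}$.

**Assumptions.** We make two assumptions.

- **(A1)** $w_1$, $\mathbf h_1$ and $w_1^2\mathbf h_1$ have finite second moments.
- **(A2)** $\log(w_1+\dots+w_n)$ has a finite second moment for some $n\ge1$.

Finite variance of the weights is the hypothesis stated in Section 3 of [4], and the covariance of $w_1^2\mathbf h_1$ appears in the conclusion there. For bounded weights, as in their Appendix B, (A1) only says that the Fisher information is finite. Given (A1) and a nonzero score, (A2) is necessary for $\mathbf g$ to have finite variance for even one $K$ (Appendix A). For $K>n$ the assumptions make $c_k$ square-integrable, so $\mathbf g$ is unbiased.

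## 3 Asymptotics of the Signal-to-Noise Ratio

Write $\|X\|_2:=(\mathbb E|X|^2)^{1/2}$, and let $o_2(a_K)$ denote a random quantity whose norm $\|\cdot\|_2$ is $o(a_K)$. Define

$$\mathbf y_k:=\frac{w_k^2\mathbf h_k}{Z^2},\qquad \mathbf m:=\mathbb E[\mathbf y_1],\qquad \mathbf u_k:=\mathbf y_k-\mathbf m-2\mathbf m\Big(\frac{w_k}{Z}-1\Big),\qquad \Sigma:=\operatorname{Cov}[\mathbf u_1].$$

**Theorem.** *Under (A1) and (A2), as $K\to\infty$,*

$$\mathbf g=\frac{\mathbf m}{2K}+\frac1{2K^2}\sum_{k=1}^K\mathbf u_k+o_2(K^{-3/2}). \tag{2}$$

*Consequently,*

$$\mathbb E[\mathbf g]=\frac{\mathbf m}{2K}+o(K^{-3/2}),\qquad \operatorname{Cov}[\mathbf g]=\frac{\Sigma}{4K^3}+o(K^{-3}),$$

*and in every component with $m_i\neq0$,*

$$\frac{\mathrm{SNR}_i}{\sqrt K}\longrightarrow\frac{|m_i|}{\sqrt{\Sigma_{ii}}}>0,$$

*where the limit is $+\infty$ if $\Sigma_{ii}=0$.*

Some condition such as $m_i\ne0$ is unavoidable, because the gradient vanishes when $q_\phi$ is the exact posterior.

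**Proof.** The $\mathbf u_k$ are i.i.d. and centered, so all the consequences follow from (2). We prove (2) for one component and drop the boldface. Rescaling the weights does not change $d_k-c_k$, so we may take $Z=1$.

**An exact expansion.** Taylor's theorem for the logarithm about $\hat Z$ gives a point $\xi_k\in[\widetilde Z_{[-k]},\hat Z]$ such that

$$\underbrace{\log\widetilde Z_{[-k]}}_{c_k}=\underbrace{\log\hat Z-\frac{w_k}{K\hat Z}}_{d_k}-\frac{w_k^2}{2K^2\xi_k^2}.
\qquad\text{Hence}\qquad 2Kg=\frac1K\sum_k\frac{y_k}{\xi_k^2}. \tag{3}$$

We cap the function $x^{-2}$ by setting $F(x):=\min(x^{-2},4)$ for $x>0$. It satisfies

$$F(1)=1,\qquad F'(1)=-2,\qquad |F(x)-F(x')|\le16\min(1,|x-x'|).$$

Then (3) reads

$$2Kg=\underbrace{\frac1K\sum_k y_kF(\hat Z)}_{M}+\underbrace{\frac1K\sum_ky_k\big(F(\xi_k)-F(\hat Z)\big)}_{A}+\underbrace{\frac1K\sum_ky_k\big(\xi_k^{-2}-F(\xi_k)\big)}_{B}.$$

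We show that $M$ gives the two explicit terms of (2), and that $A$ and $B$ are $o_2(K^{-1/2})$.

**The main term $M$.** Let $U:=K^{-1/2}\sum_k(y_k-m)$ and $V:=K^{-1/2}\sum_k(w_k-1)$. Then

$$\sqrt K\,(M-m)=F(\hat Z)\,U+m\,\frac{F(\hat Z)-1}{\hat Z-1}\,V,$$

where the quotient is read as $-2$ if $\hat Z=1$. The coefficients of $U$ and $V$ are bounded, and by the law of large numbers they tend in probability to $1$ and $-2m$. The variables $U^2$ and $V^2$ are uniformly integrable in $K$.¹ Therefore

$$\sqrt K\,(M-m)=U-2mV+o_2(1)=K^{-1/2}\sum_ku_k+o_2(1).$$

**The error $A$.** Since $|\xi_k-\hat Z|\le w_k/K$, we have $|A|\le\frac{16}K\sum_ka_k$ with $a_k:=|y_k|\min(1,w_k/K)$. The $a_k$ are i.i.d., so

$$K\,\mathbb E[A^2]\le256\,\big(K\,\mathbb E[a_1]^2+\mathbb E[a_1^2]\big).$$

The first term tends to zero because $\mathbb E[a_1]\le\|y_1\|_2\|w_1\|_2/K$. The second tends to zero by dominated convergence.

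**The error $B$.** The $k$th summand vanishes unless $\widetilde Z_{[-k]}<1/2$, and its absolute value is at most $|y_k|\xi_k^{-2}=2K^2(d_k-c_k)|h_k|$. Let $S:=w_2+\dots+w_{n+1}$, with $n$ as in (A2). For $K>n+1$,

$$0\le d_1-c_1\le\log\Big(1+\frac{w_1}{S}\Big)\le\log(1+w_1)+\log\Big(1+\frac1S\Big)\le2+w_1^2+|\log S|.$$

The variable $G:=(2+w_1^2+|\log S|)\,|h_1|$ does not depend on $K$. It is square-integrable by (A1), (A2) and the independence of $S$ and $h_1$. It is also independent of $T:=w_{n+2}+\dots+w_K$, and $\widetilde Z_{[-1]}<1/2$ implies $T<K/2$. Symmetry and the triangle inequality give

$$\|B\|_2\le2K^2\,\|G\|_2\;\mathbb P(T<K/2)^{1/2}.$$

For $t:=1/(2\mathbb E[w_1^2])$ we have $\mathbb E[e^{-tw_1}]\le1-t+t^2\mathbb E[w_1^2]/2\le e^{-3t/4}$. By Markov's inequality,

$$\mathbb P(T<K/2)\le e^{tK/2}\,e^{-3t(K-n-1)/4}=\mathcal O(e^{-tK/4}).$$

Thus $\|B\|_2$ is exponentially small, which completes the proof of (2). ∎

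¹ Nonnegative integrable variables that converge in distribution, and whose means converge to the finite mean of the limit, are uniformly integrable [6, Theorem 3.6]. This applies to $U^2$ and $V^2$ by the central limit theorem. If $|\varepsilon_K|\le C$ and $\varepsilon_K\to0$ in probability, then $\mathbb E[\varepsilon_K^2U^2]\le L\,\mathbb E[\varepsilon_K^2]+C^2\,\mathbb E[U^2\mathbb 1\{U^2>L\}]$ for every $L$. Hence $\varepsilon_KU=o_2(1)$, and likewise for $V$.

## 4 Asymptotically Optimal Control Variate

Liévin et al. also seek the scalar control variates that minimize the trace of the covariance. Expansion (2) settles this to leading order. Assume that $\mathbf h_1$ is not almost surely zero, and put

$$\lambda:=\frac{\mathbb E[\mathbf h_1^T\mathbf u_1]}{\mathbb E|\mathbf h_1|^2},\qquad \mathbf r_k:=\mathbf u_k-\lambda\mathbf h_k .$$

**Corollary.** *Assume (A1) and (A2). For each $K$, let $\mathbf g'=\sum_k(d_k-c_k')\mathbf h_k$ with arbitrary square-integrable scalars $c'_k=c_k'(\mathbf z_{-k})$. Then*

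$$\liminf_{K\to\infty}\,4K^3\operatorname{tr}\operatorname{Cov}[\mathbf g']\ge\mathbb E|\mathbf r_1|^2 .$$

*For $c_k'=c_k+\lambda/(2K^2)$, the limit exists and equals the right-hand side.*

**Proof.** By (2),

$$\mathbf g'-\mathbb E[\mathbf g']=\frac1{2K^2}\sum_l\mathbf r_l+\sum_kb_k\mathbf h_k+o_2(K^{-3/2}),\qquad b_k:=c_k-c_k'+\frac{\lambda}{2K^2}.$$

Integrating over $\mathbf z_k$ first shows that $\mathbb E[b_k\mathbf h_k^T\mathbf r_l]=0$. For $l\ne k$ this uses $\mathbb E[\mathbf h_k]=0$, and for $l=k$ it uses $\mathbb E[\mathbf h_k^T\mathbf r_k]=0$. The two sums are therefore orthogonal. The first has mean square $\mathbb E|\mathbf r_1|^2/(4K^3)$, and the second vanishes for the stated choice. ∎

## 5 Related Work

Leave-one-out control variates for multi-sample objectives originate with VIMCO [7]. The estimator (1) and the $\sqrt K$ rate are due to Liévin et al. [4]. Their Appendix D.1 is the closest antecedent of (3). It expands $\log\hat Z$ as a power series about $\widetilde Z_{[-k]}$ and observes that the linear term cancels. That series requires $w_k<\sum_{l\ne k}w_l$, whereas (3) holds for every sample.

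Daudel, Tran and Zhang [5] give, to our knowledge, the first rigorous proof of the rate for (1), which they call High-ESS OVIS. Their study also covers other control variates and Rényi bounds, which we do not treat. They obtain the $K^{-1}$ term of the expectation in a separate result, their Theorem 1. It assumes eight moments of the weights, four moments of the score and a negative moment of $\hat Z$. By Cauchy–Schwarz and a comparison of the logarithm with powers, these conditions already imply (A1) and (A2), under which (2) gives the expectation and the covariance together. We have not examined their variance computation for this estimator, and we claim no priority for the value of $\Sigma$.

Apart from the cap, our main term $M$ is a sample mean divided by the square of another. Tucker et al. [3] applied the delta method informally to such a ratio for the doubly reparameterized estimator. Daudel and Roueff [8, Theorem 1] proved expectation and variance asymptotics for such ratios under second moments and a negative moment condition, and $\Sigma$ has the form they obtain. The cap lets us treat $M$ directly, without their theorem.

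The remaining tools are standard. Separating the event that a denominator falls below half its mean is common in importance sampling [9]. The bound on $\mathbb P(T<K/2)$ is the usual lower tail estimate for nonnegative summands [10]. The orthogonality argument of Section 4 is a form of Hájek's projection method [11].

## 6 A Three-State Model

Section 3 of [4] gives the covariance as approximately $\operatorname{Cov}[\mathbf y_1]/(4K^3)$. Our $\Sigma$ contains the additional term $-2\mathbf m w_1/Z$ inside the covariance, which comes from the fluctuations of $\hat Z$. The following example shows that the constant in [4] is in general not attainable.

Let $z\in\{1,2,3\}$, with

$$p_\theta(\mathbf x,\cdot)=\big(\tfrac1{12},\tfrac14,\tfrac23\big),\qquad q_\phi\propto(e^{-\phi},e^{\phi},1).$$

At $\phi=0$ the proposal is uniform and $Z=1$. As functions of $z$,

$$w=\big(\tfrac14,\tfrac34,2\big),\qquad h=(-1,1,0),\qquad y=\big(-\tfrac1{16},\tfrac9{16},0\big).$$

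It follows that

$$m=\tfrac16,\qquad u=\tfrac1{48}(1,23,-24),\qquad \lambda=\tfrac{11}{48},\qquad r=\big(\tfrac14,\tfrac14,-\tfrac12\big).$$

By the Corollary, every choice of control variates has

$$\liminf_{K\to\infty}4K^3\operatorname{Var}[g']\ \ge\ \mathbb E[r^2]=\tfrac18\ >\ \tfrac{41}{384}=\mathbb E[y^2]\ \ge\ \operatorname{Var}[y].$$

In the same model, replacing $c_k$ by the quadratic approximation displayed in Section 3 of [4] leaves the SNR bounded (Appendix B). Neither correction affects the $\sqrt K$ rate of the estimator (1), which is the form implemented in [4].

## 7 Conclusion

With the leave-one-out control variate, the coefficient of each score is exactly a second-order Taylor remainder of the logarithm. Under (A1) and (A2), this identity reduces the estimator to an i.i.d. average. Its expectation, its covariance and the growth of its SNR in the components with $m_i\ne0$ can all be read from that average.

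## References

[1] Y. Burda, R. Grosse and R. Salakhutdinov. Importance weighted autoencoders. *ICLR*, 2016.

[2] T. Rainforth, A. R. Kosiorek, T. A. Le, C. J. Maddison, M. Igl, F. Wood and Y. W. Teh. Tighter variational bounds are not necessarily better. *ICML*, 2018. arXiv:1802.04537.

[3] G. Tucker, D. Lawson, S. Gu and C. J. Maddison. Doubly reparameterized gradient estimators for Monte Carlo objectives. *ICLR*, 2019. arXiv:1810.04152.

[4] V. Liévin, A. Dittadi, A. Christensen and O. Winther. Optimal variance control of the score function gradient estimator for importance weighted bounds. *NeurIPS*, 2020. arXiv:2008.01998.

[5] K. Daudel, M.-N. Tran and C. Zhang. Control variate design for score-function gradient estimators in importance-weighted variational inference. arXiv:2602.01412, 2026.

[6] P. Billingsley. *Convergence of Probability Measures*, 2nd edition. Wiley, 1999.

[7] A. Mnih and D. J. Rezende. Variational inference for Monte Carlo objectives. *ICML*, 2016.

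[8] K. Daudel and F. Roueff. Learning with importance weighted variational inference. arXiv:2410.12035, 2024.

[9] S. Agapiou, O. Papaspiliopoulos, D. Sanz-Alonso and A. M. Stuart. Importance sampling: intrinsic dimension and computational cost. *Statistical Science* 32(3), 2017.

[10] A. Maurer. A bound on the deviation probability for sums of non-negative random variables. *Journal of Inequalities in Pure and Applied Mathematics* 4(1), 2003.

[11] J. Hájek. Asymptotic normality of simple linear rank statistics under alternatives. *Annals of Mathematical Statistics* 39(2), 1968.

## A The Role of Assumption (A2)

The proof of the Theorem does not use either appendix.

**Necessity.** Assume (A1). Suppose that, in a component whose score is not almost surely zero, $g$ is square-integrable for some $K\ge2$. With $v_k:=w_k/\sum_lw_l$ we have

$$d_k-c_k=-\log(1-v_k)-v_k,$$

which lies in $[0,1]$ when $v_k\le1/2$. At most one $v_k$ exceeds $1/2$, so

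$$|(d_1-c_1)h_1|\le|g|+\sum_k|h_k|.$$

Hence $h_1\log(1+w_1/S)$ is square-integrable, where now $S:=w_2+\dots+w_K$. By Fubini's theorem, $\log(1+a/S)$ is square-integrable for some constant $a>0$. Since

$$\log a-\log(1+a/S)\le\log S\le S,$$

(A2) holds with $n=K-1$.

**An alternative.** Suppose that, in place of (A2), the uncontrolled summand $d_1\mathbf h_1$ has finite variance for some sample size $n$. The Theorem then holds for the control variate $c_k:=\log\max(\widetilde Z_{[-k]},Z/2)$.

To see this, take $Z=1$ and keep $\xi_k$, $M$ and $A$ as before. The $k$th summand of $B$ becomes $2K^2(d_k-c_k)h_k-y_kF(\xi_k)$, which still vanishes unless $\widetilde Z_{[-k]}<1/2$. Let $\hat Z_n$ be the mean of the first $n$ weights. For $K>n$, on the event $\widetilde Z_{[-1]}<1/2$ we have $\hat Z_n/K\le\hat Z\le1+\hat Z_n$. The first summand is therefore bounded by

$$2K^2\big(3+\log K+|\log\hat Z_n|\big)|h_1|+4|y_1| .$$

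This bound has norm $\mathcal O(K^2\log K)$ and is independent of $T$. Thus $\|B\|_2$ is again exponentially small.

## B The Truncated Control Variate

For $Z=1$, the approximation of $f_{-k}$ displayed in Section 3 of [4] is $P(\widetilde Z_{[-k]})$, where $P(x):=-\frac32+2x-\frac12x^2$. Let $g^P$ be the estimator with this control variate in the model of Section 6, and put $R:=\log-P$. Then

$$g^P-g=\sum_kR(\widetilde Z_{[-k]})h_k,\qquad R(1)=0,\qquad R'(x)=\frac{(x-1)^2}{x},\qquad R''(x)=1-\frac1{x^2}.$$

The weights are bounded and $\hat Z-1=\mathcal O_{\mathbb P}(K^{-1/2})$. Hence, uniformly in $k$,

$$R(\widetilde Z_{[-k]})=R(\hat Z)-R'(\hat Z)\frac{w_k}{K}+\mathcal O_{\mathbb P}(K^{-5/2}).$$

Let $(V_\infty,H_\infty)$ be the Gaussian limit of $K^{-1/2}\sum_k(w_k-1,h_k)$. Both of its coordinates have positive variance. Multiplying the last display by $Kh_k$ and summing gives

$$K(g^P-g)\ \xrightarrow{\ d\ }\ V_\infty^2\Big(\tfrac13V_\infty H_\infty-\mathbb E[w_1h_1]\Big),$$

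and this limit is not almost surely zero. Since $g^P-g$ has mean zero, Fatou's lemma yields $\liminf K^2\operatorname{Var}[g^P-g]>0$.

The Theorem gives $\operatorname{Var}[g]=\mathcal O(K^{-3})$, so $\liminf K^2\operatorname{Var}[g^P]>0$ as well. As $\mathbb E[g^P]=\mathbb E[g]=\mathcal O(K^{-1})$, the SNR of $g^P$ stays bounded as $K\to\infty$.
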